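\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ASN}{\mathrm{ASN}}
\newcommand{\ITN}{\mathrm{ITN}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ME}{\mathcal{M}_{\mathrm{E}}}
\newcommand{\MA}{\mathcal{M}_{\mathrm{A}}}
\newcommand{\TC}{\Theta_{\mathrm{C}}}
\newcommand{\THid}{\Theta_{\mathrm{H}}}
\newcommand{\TF}{\Theta_{\mathrm{F}}}

\title{\textbf{The Ethical Cost of Efficiency in Adaptive Sequential Tests of Composite Threshold Hypotheses}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
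We determine, asymptotically, how many patients an efficient adaptive sequential test must assign to less effective treatments. There are $K$ treatments with unknown means in a regular one-parameter exponential family, and the hypotheses may be any statements about which means exceed a known threshold. Let $\alpha$ be the error probability and $L=\log(1/\alpha)$. Apart from a null set, the parameter space splits into three explicit regions. In the first, every efficient procedure makes an expected number of inferior allocations of order $L$. In the second, the optimal sampling proportions put no weight on the less effective treatments. Even so, keeping the relative loss of efficiency below $\varepsilon^{1-o(1)}$ at all parameter values, where $1/L\le\varepsilon\to0$, requires $(\kappa+o(1))\log(1/\varepsilon)$ expected inferior allocations, for an explicit $\kappa>0$. In the third, efficiency is compatible with a bounded expected number. One procedure attains all three rates. Among procedures whose excess average sample number is $L^{o(1)}$ everywhere, we also find the optimal average sample number up to $o(\log L)$ at almost every parameter value. Its second-order coefficient contains a constant of Lai--Robbins type. In selecting a known number of effective normal treatments, no efficient procedure has a bounded expected number of inferior allocations at any parameter value.
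\end{abstract}

\section{Introduction}

The Sequential Probability Ratio Test (SPRT) of Wald (1947) decides between two simple hypotheses with the least average sample number ($\ASN$). When several treatments are compared, the experimenter also chooses the treatment of each patient. This choice affects both the length of the trial and the inferior treatment number ($\ITN$), which is the expected number of patients given a less effective treatment. As the error probability $\alpha$ tends to zero, one would like a procedure to meet two requirements:
\begin{itemize}
\item its $\ITN$ should remain bounded;
\item its $\ASN$ should be asymptotically as small as that of any procedure with the same error guarantee.
\end{itemize}

Work on reducing inferior allocations includes the play-the-winner rule of Zelen (1969) and the tests of Robbins and Siegmund (1974). When the means are unrestricted, the $\ITN$ is at least of order $L=\log(1/\alpha)$. The first-order trade-off with the length of the trial is then studied by Qin and Russo (2024) and Yang, Tan and Jin (2026). Prior information changes the picture. In allocation problems without a terminal test, a known value separating the means permits a bounded $\ITN$ (Lai and Robbins, 1984), and so do other kinds of structure (Lattimore and Munos, 2014).

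The theory of the second requirement begins with Chernoff (1959). First-order optimal procedures for composite hypotheses are given by Kiefer and Sacks (1963), Garivier and Kaufmann (2016), Kaufmann, Koolen and Garivier (2018), and Deshmukh, Veeravalli and Bhashyam (2021). For known densities, Cohen and Zhao (2015) show that an efficient search may have to sample the ordinary populations instead of the exceptional one, so the two requirements can conflict openly. Higher-order results are available for finite parameter spaces (Keener, 1984; Lalley and Lorden, 1986), for one population (Pollak, 1978), and for multiple testing with simple or prior-averaged hypotheses (Liu and Song, 2026). First-order theory says only that a treatment with optimal proportion zero receives $o(L)$ patients. It cannot tell whether that number is bounded.

Kundu, Jha and Bhandari (2025) pursue both requirements. For two densities known up to labelling, they combine an SPRT with an allocation rule having a finite $\ITN$, and they ask about composite hypotheses and about more than two treatments. Kundu, Jha and Bhandari (2026) treat two normal populations separated by a known threshold. Both papers measure efficiency against an SPRT applied to a single data stream. Whether a finite $\ITN$ is compatible with efficiency among \emph{all} adaptive procedures is a different question, which they do not settle.

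The present paper answers this question, outside a null set of parameter values, for any number of treatments from a one-parameter exponential family and any hypotheses about which means exceed a known threshold. Between the region of open conflict and the region where both requirements can be met, we find a region of hidden conflict. There, a relative loss of efficiency $\varepsilon$ costs asymptotically $\kappa\log(1/\varepsilon)$ inferior allocations, over the whole range $1/L\le\varepsilon\to0$ (Corollary~\ref{cor:main}). We also determine the second-order term of the optimal $\ASN$ almost everywhere (Theorem~\ref{thm:second}).

For illustration, take two normal treatments with unit variance and unknown means $\theta+a$ and $\theta-a'$ on opposite sides of a known $\theta$. If $a>a'>0$, first-order theory recommends sampling only the better treatment. Among procedures whose $\ASN$ exceeds the first-order optimum by at most $L^{o(1)}$ at every parameter value, the optimal values are nevertheless
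\begin{equation}\label{eq:intro}
\ITN\sim\frac{2\log L}{(a-a')^2},\qquad
\ASN=\frac{2}{a^2}\left\{L+\Big(\frac12+\frac{a+a'}{a-a'}+o(1)\Big)\log L\right\},
\end{equation}
the second for almost all $(a,a')$.

The lower bounds rest on one observation: the stopping time of an efficient procedure estimates the optimal first-order constant, and its probability of a large error is at most of the order of the loss of efficiency. The data must therefore determine this constant, even when it depends on treatments that the test would otherwise ignore. The remaining tools are borrowed. The constants have the form found for bandit problems by Lai and Robbins (1985) and Graves and Lai (1997). The scheme of estimating, confirming and then committing follows Lattimore and Szepesv\'ari (2017) and Dong and Ma (2023). Treating evidence as a bandit reward appears, at first order, in Sandoval, Waudby-Smith and Jordan (2026). The term $\frac12\log L$ is familiar from mixture tests (Pollak and Siegmund, 1975; Pollak, 1978), and we prove its necessity by a volume argument in the manner of Rissanen (1984).

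Section~\ref{sec:prelim} sets out the model and the proposed methods. Section~\ref{sec:main} contains the bounds, their proofs and two examples, and Section~\ref{sec:conc} concludes. Throughout, $L\ge e$, and limits are taken as $\alpha\to0$ unless stated otherwise. The symbol $\sim$ means that a ratio tends to one. The letter $C$ denotes positive constants that may depend on the model and on the parameter values under discussion, but not on $\alpha$ or on the tuning parameter $b$.

\section{Preliminaries}\label{sec:prelim}

Let $f_y(x)=\exp\{\omega x-\psi(\omega)\}$ be a non-degenerate exponential family with an open natural parameter space. We index it by its mean $y=\psi'(\omega)$, which ranges over an open interval $I$. Examples are the Bernoulli, Poisson and exponential families, and the normal family with known variance.

Write $d(y,y')=\E_y\log(f_y/f_{y'})$. This function is smooth, increases strictly as either argument moves away from the other, and tends to infinity as $y'$ approaches an end of $I$. For the mean $\bar X_n$ of $n$ observations, Chernoff's inequality gives $\PP_{y'}(\bar X_n\ge y)\le e^{-nd(y,y')}$ when $y>y'$, and likewise for the lower tail.

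\subsection{Adaptive Sequential Procedure}

Treatment $i\in\{1,\dots,K\}$ generates an i.i.d.\ stream with density $f_{\mu_i}$, and the streams are independent. A threshold $\theta\in I$ is known. The treatments in $S(\mu)=\{i:\mu_i>\theta\}$ are \emph{effective}, and the others are \emph{inferior}. We are given a family $\mathcal S$ of possible effective sets and a non-constant function $h$ on $\mathcal S$, whose value is to be determined. The parameter space is
\[
\Theta=\{\mu\in(I\setminus\{\theta\})^K:\ S(\mu)\in\mathcal S\}.
\]
For example, to select the only effective treatment, take $\mathcal S$ to be the singletons and $h(S)=S$.

A procedure chooses each treatment from the past data, possibly with randomization. It stops after $\tau$ observations, of which $N_i$ come from treatment $i$, and announces a decision. It is \emph{$\alpha$-correct} if, for every $\mu\in\Theta$, it stops almost surely and announces $h(S(\mu))$ with probability at least $1-\alpha$. We put
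\[
\ASN(\mu)=\E_\mu\tau,\qquad \ITN(\mu)=\sum_{j\notin S(\mu)}\E_\mu N_j .
\]

\subsection{Efficiency and the Three Regions}

Let $c_i=c_i(\mu)=1/d(\mu_i,\theta)$. This is the number of patients on treatment $i$ needed per unit of evidence about its side of the threshold. Writing $x(D)=\sum_{i\in D}x_i$, define
\begin{align*}
\mathcal D_S&=\{S\triangle S':\ S'\in\mathcal S,\ h(S')\ne h(S)\},\\
\mathcal P_S&=\{x\in[0,\infty)^K:\ x(D)\ge1\text{ for all }D\in\mathcal D_S\},\\
T(\mu)&=\min\{c(\mu)\cdot x:\ x\in\mathcal P_{S(\mu)}\}.
\end{align*}
The minimum is attained at one of the finitely many vertices of $\mathcal P_{S(\mu)}$, all of which lie in $[0,1]^K$. The quantity $T(\mu)L$ is Chernoff's first-order optimal $\ASN$; this also follows from Lemma~\ref{lem:conc} and Theorem~\ref{thm:eff} below.

A family of $\alpha$-correct procedures is \emph{efficient} if $\ASN(\lambda)\sim T(\lambda)L$ for every $\lambda\in\Theta$. Given $b=b_\alpha\to\infty$ with $b\le\log L$, it is \emph{$b$-efficient} if
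\[
\ASN(\lambda)\le T(\lambda)L\,\{1+e^{-(1-o(1))b}\}\qquad\text{for every }\lambda\in\Theta,
\]
where the $o(1)$ may depend on $\lambda$. Thus $e^{-b}$ is the $\varepsilon$ of the Introduction. When $b=\log L$, so that the excess $\ASN$ is at most $L^{o(1)}$, we call the family \emph{strongly efficient}.

A point $\mu\in\Theta$ is \emph{regular} if the minimizer $x=x(\mu)$ defining $T(\mu)$ is unique. In that case write $S=S(\mu)$ and $A=A(\mu)=\supp x$. For $U\supset A$ put
\begin{align*}
\mathcal C_U(\mu)&=\{\lambda\in\Theta:\ \lambda_i=\mu_i\text{ for }i\in U,\ T(\lambda)<T(\mu)\},\\
\mathcal N_U(\mu)&=\Big\{(n_j)_{j\notin U}\ge0:\ \sum_{j\notin U}n_j\,d(\mu_j,\lambda_j)\ge1\text{ for all }\lambda\in\mathcal C_U(\mu)\Big\}.
\end{align*}
The points of $\mathcal C_U(\mu)$ admit a shorter trial, but cannot be told from $\mu$ by sampling in $U$. Let $\mathcal K(\mu)$ be the cone of all $u\in\mathbb R^K$ such that $u_j\ge0$ for $j\notin A$, and $u(D)\ge0$ for all $D\in\mathcal D_S$ with $x(D)=1$. Equivalently, $x+tu\in\mathcal P_S$ for small $t>0$. Our two constants are
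\begin{align}
\kappa(\mu)&=\inf\Big\{\sum_{j\notin S}n_j:\ n\in\mathcal N_S(\mu)\Big\}\qquad(\text{defined when }A\subset S),\label{eq:kappa}\\
\Gamma(\mu)&=\inf\big\{c\cdot u:\ u\in\mathcal K(\mu),\ (c_ju_j)_{j\notin A}\in\mathcal N_A(\mu)\big\}.\label{eq:Gamma}
\end{align}
We distinguish three sets of regular points:
\begin{itemize}
\item the \emph{conflict region} $\TC$, where $A\not\subset S$;
\item the \emph{hidden conflict region} $\THid$, where $A\subset S$ and $\mathcal C_S(\mu)\ne\emptyset$;
\item the \emph{free region} $\TF$, the interior of the set where $A\subset S$ and $\mathcal C_S(\mu)=\emptyset$.
\end{itemize}

\begin{lemma}[Basic properties]\label{lem:basic}\leavevmode
\begin{enumerate}
\item[(a)] If $x\in\mathcal P_S$ and $S'\in\mathcal S$ agrees with $S$ on $\supp x$, then $x\in\mathcal P_{S'}$.
\item[(b)] Each $\mu\in\Theta$ has a radius $\rho>0$ with the following property. If $\|y-\mu\|_\infty\le\rho$, then $y\in\Theta$, $S(y)=S(\mu)$, and every vertex optimal at $y$ is optimal at $\mu$.
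\item[(c)] The constants $\kappa$ and $\Gamma$ are finite and non-negative, and $\kappa>0$ on $\THid$.
\item[(d)] The three regions cover $\Theta$ up to a Lebesgue null set.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $x(S\triangle S')=0$, we have $h(S')=h(S)$. Also $x(S'\triangle S'')=x(S\triangle S'')$ for every $S''$.

(b) There are finitely many vertices, and $c(\cdot)$ is continuous.

(c) By (b), $\mathcal C_U(\mu)$ is bounded away from $\mu$. Hence $\mathcal N_U(\mu)$ contains every large constant vector, and both infima are finite. Optimality of $x$ gives $c\cdot u\ge0$ on $\mathcal K(\mu)$. Any $\lambda\in\mathcal C_S(\mu)$ gives $\kappa\ge1/\max_jd(\mu_j,\lambda_j)$.

(d) For fixed $S(\mu)=S$, the map $\mu\mapsto c$ is a diffeomorphism onto an open box. Non-regular points are mapped into finitely many hyperplanes. Now fix also the optimal vertex $x$, with support in $S$. The condition $\mathcal C_S(\mu)=\emptyset$ says that
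\[
\sum_{i\in S}c_i(v_i-x_i)+\sum_{j\notin S}c_j(\lambda)v_j\ge0
\]
for all $\lambda\in\Theta$ with $S(\lambda)\supset S$ and all $v\in\mathcal P_{S(\lambda)}$. This describes a convex set of vectors $c$, and the boundary of a convex set is null.
\end{proof}

\subsection{Stopping Rule}

In our methods each observation is labelled \emph{pilot} or \emph{main} before it is drawn. We may therefore regard each treatment as having two independent streams. Only main observations enter the test.

Fix positive continuous probability densities $\pi_+$ and $\pi_-$ on the natural parameters with mean above and below $\theta$, respectively. From the first $k$ main observations $X_{i1},\dots,X_{ik}$ on treatment $i$, compute
\[
Z_i^\pm(k)=\log\Big\{1+\int\prod_{r=1}^k\frac{f_{\psi'(\omega)}(X_{ir})}{f_\theta(X_{ir})}\,\pi_\pm(\omega)\,d\omega\Big\}.
\]
Let $Z_i^S$ mean $Z_i^+$ if $i\in S$ and $Z_i^-$ otherwise. When the argument is omitted, it is the current main sample size. Put $\Lambda=L+K\log2$. The stopping rule is:
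\begin{equation}\label{eq:stop}
\text{stop and announce }h(S)\text{ if }(Z_1^S,\dots,Z_K^S)\in\Lambda\mathcal P_S\text{ for some }S\in\mathcal S .
\end{equation}

\begin{theorem}[Error control]\label{thm:error}
Under any allocation rule and any $\mu\in\Theta$, the probability that \eqref{eq:stop} ever permits a wrong decision is at most $\alpha$.
\end{theorem}

\begin{proof}
Let $S=S(\mu)$. Let $\omega_i$ and $\omega_0$ be the natural parameters of $\mu_i$ and $\theta$. If $\omega$ and $\omega_i$ lie on opposite sides of $\omega_0$, convexity of $\psi$ gives
\[
\E_{\mu_i}(f_{\psi'(\omega)}/f_\theta)=\exp\{\psi(\omega_i+\omega-\omega_0)+\psi(\omega_0)-\psi(\omega_i)-\psi(\omega)\}\le1 .
\]
So $\exp Z_i^{S^c}(k)$ is a positive supermartingale starting at $2$. One treatment is sampled at a time, and hence $\exp\sum_iZ_i^{S^c}$ is a positive supermartingale starting at $2^K$. If \eqref{eq:stop} holds for a set $S'$ with $h(S')\ne h(S)$, then
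\[
\sum_iZ_i^{S^c}\ge\sum_{i\in S\triangle S'}Z_i^{S'}\ge\Lambda .
\]
By Ville's maximal inequality this has probability at most $2^Ke^{-\Lambda}=\alpha$.
\end{proof}

\subsection{Methods $\ME$ and $\MA$}

Method $\ME$ is designed for the $\ITN$ and has a tuning parameter $b\in[1,\log L]$. Method $\MA$ is designed for the $\ASN$ and uses $b=\log L$. Put
\[
\ell=\lceil b^{3/4}\rceil,\qquad M=\lceil b^{9/8}\rceil,\qquad M'=\lceil\log^2L\rceil,\qquad\delta=b^{-1/4},
\]
so that $\ell\le M\le M'$. For scalars $y$ and $\lambda$, let $d_\delta(y,\lambda)=d(y',\lambda)$, where $y'$ is the point of $[y-\delta,y+\delta]$ nearest to $\lambda$. The mean of an empty sample is taken to be $\theta$.

A \emph{certificate} is a pair $(S,x)$ with $S\in\mathcal S$ and $x$ a vertex of $\mathcal P_S$. It is \emph{harmless} if $\supp x\subset S$. It is \emph{right at} $\lambda\in\Theta$ if $S(\lambda)$ agrees with $S$ on $\supp x$ and $c(\lambda)\cdot x=T(\lambda)$.

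Let $y$ be a vector of sample means. A \emph{plan at $y$} consists of a certificate $(S,x)$, sample sizes $n_i\in\{0\}\cup\{\ell,\dots,M\}$, and corrections $u_i\in\{-M,\dots,M\}$, such that $\Lambda x+u\in\Lambda\mathcal P_S$ and
\begin{equation}\label{eq:plan}
\sum_in_i\,d_\delta(y_i,\lambda_i)\ge b\qquad\text{for every }\lambda\in\Theta\text{ at which }(S,x)\text{ is not right}.
\end{equation}
There are finitely many candidates, and \eqref{eq:plan} is a closed condition on $y$. Ties below are broken by a fixed order, so all choices are measurable.

\begin{enumerate}
\item[\textbf{1.}] \textbf{Screening.} Let $y$ denote the current vector of pilot means.

\emph{Method $\ME$} works in rounds. Among the plans at $y$ with a harmless certificate and $u=0$, the \emph{current plan} is one minimizing $H=\sum_{j:\,y_j\le\theta}n_j$. If it exists and has $H=0$, put $U=\supp n$. Otherwise put $U=\{1,\dots,K\}$ and call the round \emph{full}. Take one pilot observation from each treatment in $U$ that has fewer than $\ell$, and repeat. When $U$ contains no such treatment, end the step and adopt the current plan, if there is one.

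\emph{Method $\MA$} takes $\ell$ pilot observations from every treatment. If $y$ is regular, consider the plans with certificate $(S(y),x(y))$ and with $c_j(y)u_j\le n_j$ for $j\notin A(y)$. If there are any, adopt one minimizing
\[
J=\sum_{j\notin A(y)}n_j+\sum_{i\in A(y)}c_i(y)u_i .
\]

\item[\textbf{2.}] \textbf{Confirmation.} If no plan was adopted, put $n=0$ and go to Step 3. Otherwise take $n_i$ main observations from each treatment $i$. The plan is \emph{confirmed} if the main mean is within $\delta$ of $y_i$ whenever $n_i>0$. If so, go to Step 4 with its certificate and corrections. If not, go to Step 3.

\item[\textbf{3.}] \textbf{Recovery.} For $t=M,\dots,M'$, enlarge every pilot sample to size $t$. As soon as the pilot means $y$ lie in $\Theta$ and some optimal vertex $x$ makes $(S(y),x)$ harmless, adopt this certificate. If this never happens, adopt $(S(y),x)$ for an optimal vertex at the final $y$, or any certificate if $y\notin\Theta$. Put $u=0$.

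\item[\textbf{4.}] \textbf{Testing.} Let $(\hat S,\hat x)$ be the certificate in force, and let $\hat A=\supp\hat x$. Put
\[
g=\sum_{j\notin\hat A}(u_j-Z_j^{\hat S})^+,\qquad z_i=\Lambda\hat x_i+u_i+g\quad(i\in\hat A).
\]
For each $i\in\hat A$, take main observations until $Z_i^{\hat S}\ge z_i$ or $Z_i^{\hat S^c}\ge b$.

\item[\textbf{5.}] \textbf{Completion.} Stop if \eqref{eq:stop} holds. Otherwise let $U$ be the set of treatments with main mean above $\theta$. If some $S\in\mathcal S$ satisfies $U\subset S$ and $\mathbf 1_U\in\mathcal P_S$, take one main observation from each treatment in $U$. If not, take one from every treatment (a \emph{full} round). Repeat this step.
\end{enumerate}

\begin{Remark}\label{rem:done}
If all targets $z_i$ are reached in Step 4, then Step 5 takes no observations. Indeed, every $D\in\mathcal D_{\hat S}$ meets $\hat A$, so $g$ makes up for any shortfall outside $\hat A$. Therefore $Z^{\hat S}(D)\ge(\Lambda\hat x+u)(D)\ge\Lambda$. The corrections $u$ let Method $\MA$ use the evidence gathered in Step 2 to shorten Step 4.
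\end{Remark}

\section{Main Results}\label{sec:main}

For $\mu\in\Theta$, let $V_i(k)$ be the log-likelihood ratio of $f_{\mu_i}$ to $f_\theta$ for the first $k$ observations on treatment $i$. For our two methods, it refers to the main stream. Under $\PP_\mu$ it is a random walk with drift $1/c_i$, whose increments have a finite moment generating function near zero.

We use the standard change of measure. Let $\lambda\in I^K$, and let $V$ be the log-likelihood ratio of $\mu$ to $\lambda$ at stopping. Then $\PP_\lambda(E)=\E_\mu(e^{-V};E)$ for every event $E\subset\{\tau<\infty\}$ observable at stopping. Suppose that $\ASN(\mu)<\infty$ and that such events $E_1,\dots,E_r$ partition $\{\tau<\infty\}$. Wald's identity and Jensen's inequality on each $E_k$ give
\begin{equation}\label{eq:com}
\sum_i\E_\mu N_i\;d(\mu_i,\lambda_i)\ \ge\ \sum_{k=1}^r\PP_\mu(E_k)\log\frac1{\PP_\lambda(E_k)}-\log r .
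\end{equation}

\subsection{A lower bound for the expected number of inferior allocations}

\begin{lemma}[The stopping time estimates $T$]\label{lem:conc}
Consider an $\alpha$-correct procedure with $\ASN(\mu)<\infty$, and put
\[
\Delta(\mu)=\{1+(\ASN(\mu)-T(\mu)L)^+\}/L .
\]
\begin{enumerate}
\item[(a)] $\ASN(\mu)\ge T(\mu)(L-3)$.
\item[(b)] For $\eta>0$, $\PP_\mu(|\tau/L-T(\mu)|>\eta)\le C_\eta\Delta(\mu)$, where $C_\eta$ does not depend on the procedure.
\item[(c)] If $\mu$ is regular and $\Delta(\mu)\to0$, then $N_i/L\to c_ix_i$ in probability and $\E_\mu N_i/L\to c_ix_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $S=S(\mu)$ and $T=T(\mu)$. Let $F$ be the event of stopping with decision $h(S)$. For $D\in\mathcal D_S$, let $\mu^D$ be obtained from $\mu$ by replacing the coordinates in $D$ by $\theta$. This point is a limit of points of $\Theta$ at which $F$ is an error. The probability of $F\cap\{\tau\le t\}$ is continuous in the parameter, so letting $t\to\infty$ gives
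\begin{equation}\label{eq:null}
\PP_{\mu^D}(F)\le\alpha .
\end{equation}
With $V_D=\sum_{i\in D}V_i(N_i)$, it follows that
\begin{equation}\label{eq:tail}
\E_\mu(L-V_D)^+\le\E_\mu(e^{L-V_D};F)+L\,\PP_\mu(F^c)+\E_\mu e^{-V_D}\le3 .
\end{equation}

Linear programming duality provides $q_D\ge0$ with $\sum_Dq_D=T$ and $\sum_{D\ni i}q_D\le c_i$. Put
\[
Y=\tau+\sum_Dq_D\sum_{i\in D}\{V_i(N_i)-N_i/c_i\}.
\]
Then $Y\ge\sum_Dq_DV_D$, so $\E_\mu(TL-Y)^+\le3T$. By Wald's identities, $V_i(N_i)-N_i/c_i$ has mean zero and second moment at most $C\,\ASN(\mu)$. Thus $\E_\mu Y=\ASN(\mu)$, which proves (a). Moreover,
\[
\E_\mu|Y-TL|\le\ASN(\mu)-TL+6T\le CL\Delta(\mu),\qquad
\E_\mu(Y-\tau)^2\le C\,\ASN(\mu)\le CL^2\Delta(\mu).
\]
The inequalities of Markov and Chebyshev give (b).

For (c), \eqref{eq:tail} and the second moment bound show that the non-negative vector $(N_i/(c_iL))_i$ satisfies the constraints of $\mathcal P_S$ up to errors tending to zero in probability. Its cost $\tau/L$ tends to $T$ in probability. By compactness and uniqueness of the minimizer, it tends to $x$ in probability. Fatou's lemma gives $\liminf\E_\mu N_i/L\ge c_ix_i$ for each $i$. Since $\sum_i\E_\mu N_i/L\to\sum_ic_ix_i$, each term converges.
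\end{proof}

\begin{theorem}[Inferior allocations forced by efficiency]\label{thm:lower}
Every efficient family has the following properties.
\begin{enumerate}
\item[(a)] If $\mu\in\TC$, then $\ITN(\mu)\sim L\sum_{j\notin S}c_jx_j$.
\item[(b)] Let $\mu\in\Theta$. If some $\lambda\in\Theta$ agrees with $\mu$ on $S(\mu)$ and has $T(\lambda)\ne T(\mu)$, then $\ITN(\mu)\to\infty$. In particular, this holds on $\THid$.
\item[(c)] If the family is $b$-efficient and $\mu\in\THid$, then $\liminf\ITN(\mu)/b\ge\kappa(\mu)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:conc}(c).

Let $\mu,\lambda\in\Theta$ with $\eta=|T(\mu)-T(\lambda)|/3>0$, and let $E=\{|\tau/L-T(\mu)|\le\eta\}$. Lemma~\ref{lem:conc}(b), applied at both points, gives $\PP_\mu(E)\to1$ and $\PP_\lambda(E)\le C\Delta(\lambda)\to0$. By \eqref{eq:com},
\begin{equation}\label{eq:key}
\sum_i\E_\mu N_i\;d(\mu_i,\lambda_i)\ \ge\ (1-o(1))\log\frac1{\Delta(\lambda)} .
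\end{equation}
If $\lambda$ agrees with $\mu$ on $S(\mu)$, only inferior treatments contribute to the left side. This proves (b).

In (c), the right side of \eqref{eq:key} is at least $(1-o(1))b$. Hence every finite limit point of $(\E_\mu N_j/b)_{j\notin S}$ belongs to $\mathcal N_S(\mu)$, and the claim follows from \eqref{eq:kappa}.
\end{proof}

\subsection{Efficiency of the proposed methods}

In the rest of Section~\ref{sec:main}, $S=S(\mu)$ and $c=c(\mu)$ refer to the true parameter. So do $x$ and $A$ when $\mu$ is regular.

\begin{lemma}[Growth of the evidence]\label{lem:growth}
For $k\ge1$,
\begin{equation}\label{eq:mix}
Z_i^S(k)\ge V_i(k)-\tfrac12\log k-C .
\end{equation}
For an integer $n\ge0$ and $z\ge0$, let $\sigma=\min\{k\ge n:Z_i^S(k)\ge z\}$. Given the first $n$ main observations, the conditional mean of $\sigma$ is at most
\[
\max(n,c_iz)+\tfrac12c_i\log(1+z)+C\xi_i(n),\qquad\text{where }\ \xi_i(n)=1+\sqrt n+|V_i(n)-n/c_i|.
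\]
The constant $C$ does not depend on $n$ or $z$.
\end{lemma}

\begin{proof}
Restrict the integral defining $Z_i^S(k)$ to $|\omega-\omega_i|\le a/\sqrt k$, where $\omega_i$ is the true natural parameter and $a>0$ is small and fixed. The mixing density is bounded below there. Apply Jensen's inequality with the uniform law on this interval. The terms linear in $\omega-\omega_i$ average to zero, and $k\{\psi(\omega)-\psi(\omega_i)\}$ has a bounded average. This gives \eqref{eq:mix}.

Put $k_0=n+1+c_i(1+z)$ and $V'(k)=V_i(k)-k/(2k_0)$. Since $\log k\le\log k_0+k/k_0$, we have $Z_i^S(k)\ge z$ whenever
\[
V'(k)\ge z':=z+\tfrac12\log k_0+C .
\]
The drift $m=1/c_i-1/(2k_0)$ of $V'$ satisfies $1/m\le c_i(1+c_i/k_0)\le2c_i$.

For a random walk with increments $X$ of positive mean, the expected overshoot of any non-negative level is at most $\E(X^+)^2/\E X$ (Lorden, 1970). By Wald's identity, the conditional mean of $\sigma$ is therefore at most
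\[
n+\frac{(z'-V'(n))^++C}{m}\le\max(n,z'/m)+C\{1+|V_i(n)-n/c_i|\}.
\]
Finally, $z'/m\le c_iz+\frac12c_i\log k_0+C$ and $\log k_0\le\log(1+z)+C(1+\sqrt n)$.
\end{proof}

Fix $\rho$ as in Lemma~\ref{lem:basic}(b). Let $W$ be the least positive integer such that, for all $k\ge W$ and all $i$, the means of the first $k$ pilot and the first $k$ main observations are within $\rho$ of $\mu_i$, and $Z_i^S(k)\ge k/(2c_i)$. Chernoff's inequality and \eqref{eq:mix} give
\begin{equation}\label{eq:W}
\PP_\mu(W>k)\le Ce^{-k/C}.
\end{equation}

\begin{theorem}[Efficiency of the proposed methods]\label{thm:eff}
Both methods are $\alpha$-correct. For every $\mu\in\Theta$,
\[
\ASN(\mu)\le T(\mu)L+C(Le^{-b}+\log^2L).
\]
Hence $\ME$ is $b$-efficient whenever $b\to\infty$, and $\MA$ is strongly efficient.
\end{theorem}

\begin{proof}
\emph{A pathwise bound.} Steps 1--3 use at most $2KM'$ observations. In Step 4, $0\le g\le KM$, and both $z_i$ and $b$ are at most $CL$. One of the two monitored statistics is $Z_i^S$. So this step uses at most $C(L+W)$ observations.

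Each round of Step 5 samples a treatment with fewer than $\max(W,2\Lambda\max_ic_i)$ main observations. For otherwise every treatment to be sampled has $Z_i^S\ge\Lambda$ and a mean on the correct side of $\theta$, so that \eqref{eq:stop} already holds. Thus Step 5 also uses at most $C(L+W)$ observations. In particular the methods stop, and Theorem~\ref{thm:error} shows that they are $\alpha$-correct.

\emph{Rare events.} Let $R$ be the event that $(\hat S,\hat x)$ is right at $\mu$. By \eqref{eq:plan} and Chernoff's inequality, a plan whose certificate is not right is confirmed with conditional probability at most $e^{-b}$. A certificate from Step 3 is right if $W\le M$. As $M\ge b^{9/8}$, \eqref{eq:W} gives
\begin{equation}\label{eq:R}
\PP_\mu(R^c)\le Ce^{-b}.
\end{equation}
On $R$, a target in Step 4 can be missed only if $Z_i^{S^c}(k)\ge b$ for some $i$ and $k$. By Ville's inequality this has probability at most $2Ke^{-b}$. Remark~\ref{rem:done} and the pathwise bound now give
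\begin{equation}\label{eq:rare}
\E_\mu(\text{length of Step 4};R^c)+\E_\mu(\text{length of Step 5})\le C(Le^{-b}+\E_\mu W)\le CLe^{-b}.
\end{equation}

\emph{The main term.} Let $\mathcal G$ be generated by the pilot streams and the data of Step 2. Let $\tau'$ be the combined length of Steps 2 and 4, and put $\xi=\sum_i\xi_i(n_i)$. The $n_i$ depend only on pilot data, so $\E_\mu\xi\le C\sqrt M$. The event $R$ and the targets $z_i$ are $\mathcal G$-measurable. On $R$, Lemma~\ref{lem:growth} gives
\begin{equation}\label{eq:mainterm}
\E_\mu(\tau'\mid\mathcal G)\le\sum_{j\notin\hat A}n_j+\sum_{i\in\hat A}\big\{\max(n_i,c_iz_i)+\tfrac12c_i\log L\big\}+C\xi .
\end{equation}
On $R$ we have $c\cdot\hat x=T(\mu)$, so the right side is at most $T(\mu)L+CM'+C\xi$. Together with \eqref{eq:rare}, this proves the bound. The last assertion follows because $(\log^2L)/L\le b^2e^{-b}$ for $2\le b\le\log L$.
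\end{proof}

\subsection{A matching upper bound for the expected number of inferior allocations}

\begin{lemma}[Existence of economical plans]\label{lem:plans}
Let $\mu$ be regular, $U\supset A$, $n^0\in\mathcal N_U(\mu)$ and $\eta>0$. Put
\[
n_i=M\quad(i\in U),\qquad n_j=\lceil\{(1+\eta)n_j^0+\eta\}b\rceil\quad(j\notin U).
\]
For all large $b$ these numbers lie between $\ell$ and $M$, and \eqref{eq:plan} holds for $(S,x)$ at every $y$ with $\|y-\mu\|_\infty\le\delta$.
\end{lemma}

\begin{proof}
The first claim is clear. Suppose that \eqref{eq:plan} fails along sequences $b_k\to\infty$, $y^k$ and $\lambda^k$. Then $d_\delta(y_i^k,\lambda_i^k)$ tends to zero for $i\in U$, and is at most $1/\eta$ for $i\notin U$. So the $\lambda^k$ remain in a compact subset of $I^K$.

Pass to a subsequence along which $\lambda^k\to\lambda$, the set $S(\lambda^k)=S'$ is fixed, and a fixed vertex $v$ of $\mathcal P_{S'}$ is optimal at $\lambda^k$. Then $\lambda$ agrees with $\mu$ on $U$, the set $S'$ agrees with $S$ on $U$, and
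\begin{equation}\label{eq:contra}
(1+\eta)\sum_{j\notin U}n_j^0\,d(\mu_j,\lambda_j)\le1 .
\end{equation}
By Lemma~\ref{lem:basic}(a), $x\in\mathcal P_{S'}$. Since $(S,x)$ is not right at $\lambda^k$,
\[
c(\lambda^k)\cdot v<c(\lambda^k)\cdot x\to T(\mu).
\]
Therefore $v\ne x$, $\lambda_i\ne\theta$ on $\supp v$, and $\sum_{i\in\supp v}v_i/d(\lambda_i,\theta)\le T(\mu)$. If $\supp v\subset U$, then $v\in\mathcal P_S$ by Lemma~\ref{lem:basic}(a), and $v$ is a second minimizer at $\mu$. This is impossible, so $v_j>0$ for some $j\notin U$.

For each $j\notin U$, move $\lambda_j$ by a small $t>0$, upwards if $j\in S'$ and downwards otherwise. The resulting point $\lambda(t)$ lies in $\Theta$, has effective set $S'$, and satisfies $c(\lambda(t))\cdot v<T(\mu)$. Thus $\lambda(t)\in\mathcal C_U(\mu)$, and so $\sum_{j\notin U}n_j^0d(\mu_j,\lambda_j(t))\ge1$. Letting $t\to0$ contradicts \eqref{eq:contra}.
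\end{proof}

Let $G$ be the event that, for every $i$, the mean of the first $\ell$ pilot observations is within $\delta/2$ of $\mu_i$. In an adopted plan, each treatment with $n_i>0$ has exactly $\ell$ pilot observations, and $n_i\ge\ell$. Since $\ell\delta^2\ge b^{1/4}$, Chernoff's inequality gives
\begin{equation}\label{eq:G}
\PP_\mu(G^c)+\PP_\mu(G,\text{ and a plan is adopted but not confirmed})\le p_b:=C\exp(-b^{1/4}/C).
\end{equation}

\begin{theorem}[Inferior allocations of Method $\ME$]\label{thm:upper}
Let $\mu$ be regular with $A\subset S$. For every $\eta>0$ there is a constant $C_\eta$ such that, for all $\alpha$ and all $b\in[1,\log L]$, Method $\ME$ satisfies
\[
\ITN(\mu)\le\{\kappa(\mu)+\eta\}\,b+C_\eta .
\]
If $\mu\in\TF$, then $\ITN(\mu)\le C$ for all such $\alpha$ and $b$.
\end{theorem}

\begin{proof}
We count the inferior allocations in each step, beginning with the last.

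\emph{Step 5.} Here $\mathbf 1_S\in\mathcal P_S$. Once all treatments have $W$ main observations, only those in $S$ are sampled. So there are at most $W$ full rounds. In any other round, an inferior treatment is sampled only if it has fewer than $W$ main observations. The step contributes at most $2K\E_\mu W$.

\emph{Step 4.} The certificate is harmless unless $W>M'$. That event contributes at most $C\E_\mu(L+W;W>M')\le C$, by \eqref{eq:W}. A harmless certificate that is right uses no inferior treatment. Under a harmless certificate that is not right, an inferior treatment $j$ is abandoned once $Z_j^-\ge b$, which takes at most $C(b+W)$ observations. By \eqref{eq:R}, this contributes at most $C(be^{-b}+\E_\mu W)\le C$.

\emph{Step 3.} This step ends with pilot samples of size at most $\max(M,W)$.

Steps 1 and 2 use at most $2KM$ observations. Both assertions therefore hold for $b$ in any bounded range, uniformly in $\alpha$. From now on let $b$ be large, and in particular let $\delta\le\rho$.

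\emph{Steps 1 and 2.} Step 1 uses at most $K\ell=o(b)$ observations. Suppose that $G$ occurs. If Step 1 ends with a plan having $H=0$, then each treatment with $n_i>0$ has $y_i>\theta$ and $|y_i-\mu_i|\le\rho$. Such a treatment is effective, so Step 2 makes no inferior allocation.

Otherwise every treatment has $\ell$ pilot observations, and $\{j:y_j\le\theta\}=S^c$. Apply Lemma~\ref{lem:plans} with $U=S$, a nearly optimal $n^0$ in \eqref{eq:kappa}, and a sufficiently small tolerance. It provides a plan with $u=0$ and $H\le(\kappa+\eta/2)b$. Hence a plan is adopted, and Step 2 makes at most this many inferior allocations.

In both cases a plan is adopted on $G$. By \eqref{eq:G}, Step 2 on $G^c$ and Step 3 together contribute at most $C(Mp_b+\E_\mu W)\le C$. This proves the first assertion.

\emph{The free region.} Let $\mu\in\TF$. Decrease $\rho$ so that the cube of radius $3\rho$ about $\mu$ lies in $\TF$ and has constant $(S,x)$. Then $(S,x)$ is right at every $\lambda\in\Theta$ with $\max_{i\in S}|\lambda_i-\mu_i|\le3\rho$. To see this, let $\mu'$ agree with $\lambda$ on $S$ and with $\mu$ elsewhere. Since $\mathcal C_S(\mu')=\emptyset$, Lemma~\ref{lem:basic}(a) gives
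\[
T(\lambda)\ge T(\mu')=c(\lambda)\cdot x\ge T(\lambda).
\]
For large $b$ we have $M\,d(\mu_i\pm2\rho,\mu_i\pm3\rho)\ge b$ for all $i\in S$, with matching signs. So $(S,x)$, with $n=M\mathbf 1_S$ and $u=0$, is a plan with $H=0$ at every $y$ such that $\max_{i\in S}|y_i-\mu_i|\le\rho$.

Consequently, on $G$, Step 1 ends with $H=0$, and Step 2 makes no inferior allocation. If $W\le\ell$, Step 1 has at most $W$ full rounds, and as in Step 5 each inferior treatment is sampled at most $2W$ times. If $W>\ell$, each is sampled at most $\ell<W$ times. Thus Step 1 contributes at most $2K\E_\mu W$. All other contributions have already been bounded by constants.
\end{proof}

Theorems~\ref{thm:lower}--\ref{thm:upper} combine into the following statement.

\begin{corollary}[The ethical cost of efficiency]\label{cor:main}
Let $b\to\infty$ with $b\le\log L$. Method $\ME$ is $b$-efficient and satisfies
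\[
\ITN(\mu)=
\begin{cases}
(1+o(1))\,L\sum_{j\notin S}c_jx_j,&\mu\in\TC,\\[2pt]
(1+o(1))\,\kappa(\mu)\,b,&\mu\in\THid,\\[2pt]
O(1),&\mu\in\TF.
\end{cases}
\]
No $b$-efficient family has a smaller leading term at any point of $\TC$ or $\THid$. In particular, the least $\ITN$ of a strongly efficient family on $\THid$ is asymptotic to $\kappa(\mu)\log\log(1/\alpha)$.
\end{corollary}

\begin{Remark}
Finiteness on $\THid$ can be restored by a small sacrifice of efficiency. For fixed $b$, the $\ITN$ of Method $\ME$ stays bounded as $\alpha\to0$ at every point of $\THid\cup\TF$. At the same time, $\limsup\ASN(\mu)/(T(\mu)L)\le1+Ce^{-b}$ at every $\mu\in\Theta$, with $C$ depending on $\mu$.
\end{Remark}

\subsection{The second-order term of the average sample number}

For regular $\mu$, define
\[
B(\mu)=\frac12\sum_{i\in A}c_i+\Gamma(\mu).
\]
The first term is the cost of not knowing the means of the treatments used by the test. The second is the net cost of making sure that no other choice of treatments gives a shorter trial.

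\begin{theorem}[Second-order optimal $\ASN$]\label{thm:second}\leavevmode
\begin{enumerate}
\item[(a)] At every regular $\mu$, Method $\MA$ satisfies $\ASN(\mu)\le T(\mu)L+\{B(\mu)+o(1)\}\log L$.
\item[(b)] Every strongly efficient family satisfies, for Lebesgue almost every $\mu\in\Theta$,
\[
\limsup_{\alpha\to0}\frac{\ASN(\mu)-T(\mu)L}{\log L}\ge B(\mu).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Here $b=\log L$. Fix $\eta>0$ and let $b$ be large. On $G$, the vector $y$ is regular and has the same $(S,x)$ as $\mu$.

Take a feasible $u^0$ in \eqref{eq:Gamma} with $c\cdot u^0<\Gamma+\eta/2$. Apply Lemma~\ref{lem:plans} with $U=A$, $n_j^0=c_ju_j^0$ and a sufficiently small tolerance, and put $u_i=\lceil bu_i^0\rceil$. Since $u^0\in\mathcal K(\mu)$ and $b/\Lambda\to0$, we have $\Lambda x+u\in\Lambda\mathcal P_S$. Also $|u_i|\le M$, and $c_j(y)u_j\le n_j$ for $j\notin A$. This plan is thus available in Step 1. So on $G$ a plan is adopted, and it has $J\le(\Gamma+\eta)b$.

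Let $Q$ be the event that $G$ occurs and the plan is confirmed. Then $Q\subset R$, $Q\in\mathcal G$ and $\PP_\mu(Q^c)\le p_b$. On $Q$, for $j\notin A$, we have $u_j\le n_j/c_j+C\delta M$. Together with \eqref{eq:mix}, this gives $g\le C(\delta M+\xi)$. For $i\in A$ we have $c_iz_i\ge M\ge n_i$ and $c_iu_i\le c_i(y)u_i+C\delta M$. By \eqref{eq:mainterm}, on $Q$,
\[
\E_\mu(\tau'\mid\mathcal G)\le T(\mu)L+J+\frac b2\sum_{i\in A}c_i+C(\delta M+\xi).
\]
On $R\setminus Q$, the conditional mean is at most $T(\mu)L+CM'+C\xi$. Step 1 uses $K\ell$ observations. Step 3, and Step 2 on $R^c$, contribute at most $CM'p_b$. The remaining observations are covered by \eqref{eq:rare}. Altogether,
\[
\ASN(\mu)\le T(\mu)L+\{B(\mu)+\eta\}b+C(\ell+\delta M+\sqrt M+M'p_b+1).
\]
The last term is $o(b)$, and $\eta$ is arbitrary.

\medskip
(b) We work along the sequence $L=4,8,16,\dots$. We first show that, for almost every $\mu$ and every $D\in\mathcal D_S$,
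\begin{equation}\label{eq:half}
\sum_{i\in D}\E_\mu N_i/c_i\ge L+\big\{\tfrac12|D\cap A|-o(1)\big\}\log L .
\end{equation}
Fix $S$, $A$, $D$ and a rational $\eta\in(0,\frac12)$. Put $k=|D\cap A|$, $m=\lceil L^{1-\eta}\rceil$ and $r=L^{\eta-1/2}$. Let $F$ and $\mu^D$ be as in \eqref{eq:null}. Let $F_\mu\subset F$ be the event on which, in addition, for each $i\in D\cap A$, we have $N_i\ge m$ and the first $m$ observations on treatment $i$ have mean within $r$ of $\mu_i$.

The point $\mu^D$ does not depend on the coordinates in $D\cap A$. Integrating over these coordinates, with the others fixed, gives
\[
\int\PP_{\mu^D}(F_\mu)\,d\mu_{D\cap A}\le(2r)^k\,\PP_{\mu^D}(F)\le(2r)^k\alpha .
\]
Hence $\PP_{\mu^D}(F_\mu)\le\alpha r^kL^\eta$ outside a set of $k$-dimensional measure at most $2^kL^{-\eta}$. These measures are summable along our sequence. By the Borel--Cantelli lemma and Fubini's theorem, the inequality holds eventually for almost every $\mu$.

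If such a $\mu$ is regular with the given $S$ and $A$, then $\PP_\mu(F_\mu)\to1$. This follows from Lemma~\ref{lem:conc}(c) and Chebyshev's inequality, since $mr^2\to\infty$. Apply \eqref{eq:com} with $\lambda=\mu^D$ and the three events $F_\mu$, $F\setminus F_\mu$ and $\{\tau<\infty\}\setminus F$. We obtain
\[
\sum_{i\in D}\E_\mu N_i/c_i\ge(1-\alpha)L+\PP_\mu(F_\mu)\{k/2-(k+1)\eta\}\log L-\log3 .
\]
There are only countably many choices of $(S,A,D,\eta)$, so \eqref{eq:half} follows.

Now fix a regular $\mu$ satisfying \eqref{eq:half}, and put
\[
u_i=\frac{\E_\mu N_i/c_i-x_iL}{\log L}-\tfrac12\mathbf 1\{i\in A\}.
\]
Then
\[
\frac{\ASN(\mu)-T(\mu)L}{\log L}=\frac12\sum_{i\in A}c_i+c\cdot u .
\]
We have $u_j\ge0$ for $j\notin A$. By \eqref{eq:half}, $\liminf u(D)\ge0$ whenever $D\in\mathcal D_S$ and $x(D)=1$.

We may assume that $c\cdot u$ is bounded above. Then $u$ is bounded. Otherwise a limit point $v$ of $u/\|u\|$, taken along $\|u\|\to\infty$, would be a non-zero element of $\mathcal K(\mu)$ with $c\cdot v\le0$, contrary to uniqueness of $x$. Any limit point $u^*$ of $u$ lies in $\mathcal K(\mu)$. Applying \eqref{eq:key} to each $\lambda\in\mathcal C_A(\mu)$ and using strong efficiency shows that $(c_ju_j^*)_{j\notin A}\in\mathcal N_A(\mu)$. Thus $c\cdot u^*\ge\Gamma(\mu)$, as required.
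\end{proof}

\subsection{Examples}

\begin{example}[Selecting the effective treatments]
Suppose that exactly $m$ treatments are effective, where $1\le m<K$, and that they are to be identified. The constraints of $\mathcal P_S$ reduce to $x_i+x_j\ge1$ for $i\in S$ and $j\notin S$. Every feasible vector dominates a convex combination of $\mathbf 1_S$ and $\mathbf 1_{S^c}$. Hence
\[
T=\min(T_+,T_-),\qquad T_+=\sum_{i\in S}c_i,\qquad T_-=\sum_{j\notin S}c_j .
\]
Let $d_0=\sup_{y<\theta}d(y,\theta)$. The infimum of $T_-$ over the inferior means is $(K-m)/d_0$. The three regions are therefore
\[
\TC=\{T_-<T_+\},\qquad
\THid=\Big\{\frac{K-m}{d_0}<T_+<T_-\Big\},\qquad
\TF=\Big\{T_+<\frac{K-m}{d_0}\Big\}.
\]
For Poisson responses $d_0=\theta$, and for Bernoulli responses $d_0=-\log(1-\theta)$. With three Bernoulli treatments, $m=1$ and $\theta=\frac12$, all three regions occur. The free region is where the effective success probability exceeds about $0.89$.

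For normal responses with unit variance, $d_0=\infty$. By Theorem~\ref{thm:lower}(b), every efficient family has $\ITN(\mu)\to\infty$ at every $\mu\in\Theta$. For $\mu\in\THid$, write $a_j=\theta-\mu_j$ for $j\notin S$. Then
\[
\kappa(\mu)=\frac2{s^2},\qquad\text{where }s>0\text{ solves }\sum_{j\notin S}\frac2{(a_j+s)^2}=T_+ .
\]
To see that $\kappa\ge2/s^2$, lower all inferior means by slightly more than $s$. For the converse, take weights $w_j\propto(a_j+s)^{-3}$ summing to one. By convexity of $t\mapsto t^{-2}$, every $\lambda\in\mathcal C_S(\mu)$ has $\sum_jw_j(\mu_j-\lambda_j)\ge s$. Hence $\sum_jw_j(\mu_j-\lambda_j)^2\ge s^2$, and $(2w_j/s^2)_j\in\mathcal N_S(\mu)$.

When $K=2$ and treatment 1 is effective, the optimum in \eqref{eq:Gamma} has $u_1=-u_2$, so $\Gamma=\kappa(1-c_1/c_2)$ on $\THid$. With $s=a-a'$, this gives \eqref{eq:intro}.
\end{example}

\begin{example}[Testing whether any treatment is effective]
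Let $\mathcal S$ contain all subsets, and let $h(S)$ indicate whether $S$ is non-empty. Up to a change of sign, this is the problem solved to first order by Kaufmann, Koolen and Garivier (2018). Suppose that $\mu_1>\theta$ is the unique largest mean. Then $\mathcal D_S=\{S\}$, $A=\{1\}$ and $T=c_1$. With $\mu_1$ fixed, $T$ decreases exactly when another mean exceeds $\mu_1$. So $\mathcal N_U(\mu)$ is given by the inequalities $n_j\ge1/d(\mu_j,\mu_1)$, and
\[
\kappa(\mu)=\sum_{j\notin S}\frac1{d(\mu_j,\mu_1)},\qquad
B(\mu)=\frac{c_1}2+\sum_{j\ne1}\frac{1-\mathbf 1\{j\in S\}\,c_1/c_j}{d(\mu_j,\mu_1)} .
\]
The least $\ITN$ of a strongly efficient test is thus the Lai--Robbins number of allocations for a bandit problem with horizon $L$.
\end{example}

\section{Concluding Remarks}\label{sec:conc}

For threshold hypotheses, outside a null set, efficiency is compatible with a finite expected number of inferior allocations exactly when the means of the effective treatments determine the optimal first-order length of the trial. Where the optimal design avoids the inferior treatments but this condition fails, each reduction of the loss of efficiency by a factor $e$ costs asymptotically $\kappa(\mu)$ further inferior allocations. The same effect contributes $\Gamma(\mu)\log\log(1/\alpha)$ to the optimal $\ASN$.

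The results are asymptotic, and the remainder terms are not uniform in $\mu$. The two methods were built to attain the bounds, and we have not studied their behaviour at conventional error levels. They optimize different criteria, and we do not claim that one method attains both $\kappa$ and $B$ in general. It would be of interest to treat the boundaries between the three regions, to allow unknown variances, and to find a simple one-step allocation rule with the same properties.

\end{document}
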